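# The worst-case residual of a regularized method for generalized split feasibility problems with randomly perturbed parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yu, Lin and Chuang proved that a regularized method for monotone inclusions and generalized split feasibility problems converges strongly with no condition on the variation of the regularization parameters $\beta_n$. We show that this freedom can cost a power of $n$, even for a typical sequence. Let $\rho$ be the step size and let $\rho\beta_n=(2+\omega_n n^{-\nu})/n$, where $\nu\ge0$ and the $\omega_n$ are independent, identically distributed, centered, nondegenerate and bounded by $1/4$. For almost every such sequence, the worst-case fixed point residual over Hilbert space problems with normalized initial data is $n^{-\theta+o(1)}$, where $\theta=\min\{1,(31+28\nu)/36\}$. One problem, depending on the sequence, attains this rate. For a single affine equation the residual is almost surely $O(\sqrt{\log n}/n)$, uniformly, so the loss requires nonlinearity in that setting.

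*Key words and phrases.* Generalized split feasibility problem; firmly nonexpansive mapping; Tikhonov regularization; Halpern iteration; lower bound.

## 1. Introduction

Let $H$ be a real Hilbert space and let $C\subset H$ be nonempty, closed and convex. For $\kappa>0$, a mapping $F:C\to H$ is *$\kappa$-inverse-strongly monotone* ($\kappa$-ism) if
$$\langle Fx-Fy,x-y\rangle\ge\kappa\|Fx-Fy\|^2\qquad(x,y\in C).$$
The $1$-ism mappings are called *firmly nonexpansive*; resolvents of maximal monotone operators are examples. A mapping is *averaged* if it is a strict convex combination of the identity and a nonexpansive mapping.

In 2014, Yu, Lin and Chuang obtained the following result.

**Theorem 1.1** ([14, Theorem 3.1]). *Let $F:C\to H$ be $\alpha^{-2}$-ism. Let $B,G$ be maximal monotone with domains in $C$, and put $J_\rho=(I+\rho B)^{-1}$, $T_r=(I+rG)^{-1}$. Suppose that $\Omega=(F+B)^{-1}0\cap G^{-1}0\ne\emptyset$, $r>0$ and $0<\rho<2/(\alpha^2+2)$. If $\beta_n\in(0,1)$, $\beta_n\to0$ and $\sum\beta_n=\infty$, then, from any starting point in $C$, the sequence*
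$$x_{n+1}=J_\rho\big(I-\rho(F+\beta_nI)\big)T_rx_n \tag{1.1}$$
*converges strongly to the point of least norm in $\Omega$.*

Taking $F=A^*(I-F_1)A$, with $A$ bounded linear and $F_1$ firmly nonexpansive, they solved the generalized split feasibility problem
$$(\mathbf{GSFP_{FF}})\qquad x\in Fix(J_\rho)\cap Fix(T_r),\quad Ax\in Fix(F_1).$$
The solutions are the fixed points of the averaged mapping $S=J_\rho(I-\rho F)T_r$. We measure progress by the residual $\operatorname{res}_n=\|x_n-Sx_n\|$.

Theorem 1.1 assumes nothing about $\beta_{n+1}-\beta_n$. Chidume and Chidume [5] and Suzuki [13] had found the same freedom for Halpern's iteration of an averaged mapping. The known fast rates, however, use regular parameters. Sabach and Shtern [11], Lieder [7], and Cheval, Kohlenbach and Leuştean [4] obtained residuals $O(1/n)$ for iterations of Halpern or Tikhonov type with parameters such as $2/n$. Park and Ryu [8] showed that this order is optimal. For tight bounds with monotone parameters in normed spaces, see [1] and its references.

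In 2019, Bravo, Cominetti and Pavez-Signé proved an estimate that needs no regularity. The following special case applies to (1.1) whenever $\beta_n=O(1/n)$.

**Theorem 1.2** ([2]). *If $S:H\to H$ is averaged, $\{x_n\}$ is bounded and $\|x_{n+1}-Sx_n\|=O(1/n)$, then $\|x_n-Sx_n\|=O(\log n/\sqrt n)$.*

We ask where a typical irregular sequence lies between the exponents $1/2$ and $1$. Fix $\alpha,\rho$ as in Theorem 1.1, a number $\nu\ge0$, and a starting index $n_0>3/\rho$. Let the $\omega_n$ be independent and identically distributed, with mean zero, positive variance and $|\omega_n|\le1/4$. Put
$$\lambda_n:=\rho\beta_n=\frac2n+h_n,\qquad h_n=\omega_nn^{-1-\nu},\qquad \theta=\min\Big\{1,\frac{31+28\nu}{36}\Big\}. \tag{1.2}$$
A problem as in Theorem 1.1 is *normalized* if $\|p\|\le1$ and $\|x_{n_0}-p\|\le1$ for some $p\in\Omega$. Theorems 3.1 and 3.2 show that, almost surely,
$$\sup_{\text{normalized problems}}\operatorname{res}_n=n^{-\theta+o(1)}.$$
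The supremum is taken after the sequence has been drawn. There are three consequences.

(i) For $\nu=0$ the exponent is $31/36$, however small the variance of $\omega_n$. The best earlier bounds known to us place it only between $1/2$ and $1$.

(ii) The exponent $1$ survives exactly when $\nu\ge5/28$. The usual recursion for consecutive differences [4, 11] gives only $O(n^{-\min\{\nu,1\}})$.

(iii) If $\nu<5/28$, then already for $B=G=0$ a nonlinear $F$ can be slower by a power of $n$ than all affine $F$ (Theorem 4.2).

Section 2 contains the lemmas and Section 3 the two bounds. Section 4 treats split feasibility, split equilibrium and affine problems.

## 2. Preliminaries

Write $E=\rho F$ and $\kappa=1/(\rho\alpha^2)$, so that $E$ is $\kappa$-ism. The letter $c$ denotes positive constants that may change from line to line. The step size condition says $2\kappa(1-\rho)>1$. Hence, for $0\le\lambda\le\rho$,
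$$\|(1-\lambda)(x-y)-(Ex-Ey)\|^2\le(1-\lambda)^2\|x-y\|^2-c\|Ex-Ey\|^2. \tag{2.1}$$
Also $7/(4n)\le\lambda_n\le9/(4n)<\rho$ for $n\ge n_0$.

Throughout, $N$ is a large integer and $\sigma=N^{-1-\min\{\nu,5/28\}}$. We write $X\lesssim Y$ if $X\le C_\epsilon N^\epsilon Y$ for every $\epsilon>0$. The constant may depend on the fixed data and on $\{\omega_n\}$, but not on the problem or on running indices. The symbols $O$ and $\asymp$ hide constants only. Intervals are intervals of integers. Symbols introduced inside a proof are local to it.

**Lemma 2.1.** *For each $N$, let $N^{O(1)}$ deterministic vectors $a$ and matrices $\mathsf Q$ indexed by $[N/4,20N]$ be given. Almost surely, uniformly over these families,*
$$\Big|\sum a_th_t\Big|\lesssim\sigma\|a\|_2,\qquad |h^T\mathsf Qh-\mathbb E\,h^T\mathsf Qh|\lesssim\sigma^2\|\mathsf Q\|_{HS}. \tag{2.2}$$
*Moreover, for all intervals $\mathcal I\subset[N/4,20N]$ and all Hilbert space valued $v\in\ell^2(\mathbb Z)$,*
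$$\sum_j\Big\|\sum_{t\in\mathcal I}h_tv_{t+j}\Big\|^2\lesssim\sigma^2|\mathcal I|\sum_t\|v_t\|^2. \tag{2.3}$$

*Proof.* By the inequalities of Hoeffding and Hanson–Wright [9], each left side in (2.2) exceeds $s\ge1$ times the corresponding right side with probability at most $2e^{-cs}$. Take $s=\log^2N$ and use the Borel–Cantelli lemma.

As in [12], apply the first bound to $\sum_{t\in\mathcal I}h_te^{it\vartheta}$ at $N^3$ equally spaced values of $\vartheta$. The trivial bound on the derivative then gives $\sup_\vartheta|\sum_{t\in\mathcal I}h_te^{it\vartheta}|\lesssim\sigma\sqrt{|\mathcal I|}$. Plancherel's theorem yields (2.3). □

Every form to which we apply (2.2) is specified by a bounded number of integers of size $O(N)$ and possibly a fixed rational $\delta$. None depends on the problem. We therefore discard one null set once and for all.

Prescribing an orbit by its Gram matrix and then extending the operator is the method of performance estimation [7, 10]. We need a version that tolerates errors.

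**Lemma 2.2.** *Let $(v_i,g_i,\tau_i)$ be finitely many elements of $H\times H\times[0,\infty)$ such that*
$$\|g_i\|^2\le\tau_i,\qquad\langle g_i-g_j,v_i-v_j\rangle\ge-\tau_i-\tau_j.$$
*There is a $\kappa$-ism mapping $E:H\to H$ such that $Ev_i=0$ whenever $\tau_i=0$, and, for all $i$, $x\in H$ and $0\le\lambda\le\rho$,*
$$\|(1-\lambda)(x-v_i)-(Ex-g_i)\|^2\le(1-\lambda)^2\|x-v_i\|^2+2(1+2\kappa)\tau_i. \tag{2.4}$$

*Proof.* Adjoin to $H$ orthonormal vectors $e_i$ orthogonal to $H$. Define $a_i\ge0$ by $\kappa a_i^2=(1+2\kappa)\tau_i$, and put $\tilde v_i=v_i+2\kappa a_ie_i$ and $\tilde g_i=g_i+a_ie_i$. The hypotheses give
$$\langle\tilde g_i-\tilde g_j,\tilde v_i-\tilde v_j\rangle\ge\kappa\|\tilde g_i-\tilde g_j\|^2.$$
So $\tilde v_i\mapsto\tilde v_i-2\kappa\tilde g_i$ is nonexpansive. By Kirszbraun's theorem [6], it has a nonexpansive extension $\tilde T$ to the enlarged space. Then $\tilde E=(I-\tilde T)/(2\kappa)$ is $\kappa$-ism, and so is $E=P_H\tilde E|_H$.

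If $w$ is the component of $\tilde g_i-\tilde Ex$ orthogonal to $H$, then
$$\langle g_i-Ex,v_i-x\rangle-\kappa\|g_i-Ex\|^2\ge\kappa\|w\|^2-2\kappa a_i\|w\|\ge-\kappa a_i^2.$$
Taking $x=v_i$ gives the first assertion. Expanding the square gives (2.4). □

For a normalized problem, put $u_t=T_rx_t$ and $y_{t+1}=(1-\lambda_t)u_t-Eu_t$. For $t>n_0$ and $k\ge1$, put
$$w_t=y_{t+1}-y_t,\qquad d^k_t=y_{t+k}-y_t,\qquad f_t=h_tu_t,$$
$$\iota_k(t)=\langle f_{t+k}-f_t,d_t^k\rangle,\qquad\Theta_k(t)=\|d_t^k\|^2-\|d^k_{t+1}\|^2-2\iota_k(t).$$

**Lemma 2.3.** *We have $\|u_t\|\le2$, $\|d_t^k\|\le2$, $\|u_s-u_t\|\le\|y_s-y_t\|$ and $\operatorname{res}_t\le\|w_t\|+2\lambda_t$. For a suitable constant $C_0$ and $\mathcal E_k(t)=C_0(t^{-2}+k^2t^{-3})$,*
$$\Theta_k(t)+\mathcal E_k(t)\ge\frac3t\|d_t^k\|^2+c\|w_{t+k}-w_t\|^2. \tag{2.5}$$

*Proof.* Since $p=T_rp=J_\rho(p-Ep)$ and $x_{t+1}=J_\rho y_{t+1}$, induction and (2.1) give
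$$\|x_{t+1}-p\|\le\|y_{t+1}-(p-Ep)\|\le(1-\lambda_t)\|x_t-p\|+\lambda_t\|p\|\le1.$$
The first assertions follow from this and the nonexpansiveness of the resolvents.

Let $s=t+k$, $d=d_t^k$, $a=u_s-u_t$ and $v=(1-2/t)a-(Eu_s-Eu_t)$. Firm nonexpansiveness of the two resolvents gives $\|a\|^2\le\|d\|^2-\frac12\|d-a\|^2$. Together with (2.1), this yields
$$\|v\|^2\le(1-4/t)\|d\|^2-c\|v-d\|^2+O(t^{-2}).$$
Next, $d^k_{t+1}=v+b$ and $w_s-w_t=v-d+b$, where $b=f_t-f_s+(2/t-2/s)u_s$ has norm $O(1/t)$. We have
$$2\langle d,b\rangle\le-2\iota_k(t)+\frac{\|d\|^2}t+O(k^2t^{-3}),\qquad2\langle v-d,b\rangle\le\frac c2\|v-d\|^2+O(t^{-2}).$$
Expanding $\|v+b\|^2$ proves (2.5). □

The next lemma limits the correlation between an orbit and the perturbation. It rests on the fact that a shift in time nearly preserves distances along the orbit. The qualitative form of this idea is familiar from nonlinear ergodic theory [3]. Write $(\mathcal A_\ell v)_t=\ell^{-1}\sum_{i=0}^{\ell-1}v_{t+i}$.

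**Lemma 2.4.** *Suppose that $\|w_t\|\lesssim R$ on $[N/4,20N]$. Let $k\le M\le N$, and let $K,m$ be powers of $2$ with $L=mK\le M$. Let $\mathcal J$ be an interval of at most $M$ integers starting in $[N/2,2N]$, and let $\mathcal J^+$ consist of the $10M$ integers with the same starting point. Suppose that $X\ge KR$ and*
$$\frac1M\sum_{t\in\mathcal J^+}\|d_t^j\|^2\lesssim X^2\qquad(j\le k).$$
*Put $\Upsilon=M^{-1}|\sum_{t\in\mathcal J}\iota_k(t)|$.*

(i) *We have $\Upsilon\lesssim\sigma X/\sqrt K$.*

(ii) *If $LR\le1$ and $M^{-1}\sum_{t\in\mathcal J^+}|\Theta_j(t)|\lesssim P$ for all $j\le4L$, then*
$$\Upsilon^2\lesssim\sigma^2\Big(\frac{X^2}L+\frac{\sigma X}{\sqrt K}+\sqrt m\,P\Big).$$

*Proof.* It suffices to estimate $\sum_{t\in\mathcal J}h_{t+j_0}\langle u_{t+j_0},d_t^k\rangle$ for $j_0\in\{0,k\}$.

(i) Cover $\mathcal J$ by at most $2M/K$ consecutive blocks of length $K$. On each block, the inner product has variation $\lesssim KR$ and absolute value $\lesssim KR+K^{-1}\sum_{\rm block}\|d_t^k\|$. Partial sums of $h$ within a block are $\lesssim\sigma\sqrt K$. Summation by parts proves (i).

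(ii) Now $u$ has variation $\lesssim1$ on intervals of length $O(L)$. Decompose
$$d^k=\mathcal A_Ld^k+\sum_{\ell=1,2,4,\dots,L/2}(\mathcal A_\ell-\mathcal A_{2\ell})d^k.$$
On a block of length $L$, the supremum and the variation of $\mathcal A_Ld^k$ are at most $2L^{-1}\sum\|d^k_t\|$, summed over that block and the next. Summation by parts shows that this term contributes $\lesssim\sigma X/\sqrt L$ to $\Upsilon$.

Fix $\ell$. If $k\le\ell$, put $\mathcal By=(\mathcal A_\ell-\mathcal A_{2\ell})d^k$. If $k>\ell$, the $\ell$th term is a difference of two shifts of $\mathcal By:=-\frac12\mathcal A_\ell d^\ell$, and we treat these separately. In both cases
$$(\mathcal By)_t=\sum_{0\le i<3\ell}B_iy_{t+i},\qquad\sum_i B_i=0,\qquad|B_i|\le1/\ell.$$
On the first $7M$ points of $\mathcal J^+$, the root mean square of $\mathcal By$ is $\lesssim X_\ell:=X\min\{1,\ell/K\}$. Since $\mathcal B$ is a combination of at most four shifts of $\mathcal A_\ell$, summation by parts also gives $\|(\mathcal Bf)_t\|\lesssim\sigma/\sqrt\ell$.

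We must estimate sums of $h_{t+j_0}\langle u_{t+j_0},(\mathcal By)_t\rangle$ over $\mathcal J$ or $\mathcal J+k$, where $t+j_0$ also ranges over $\mathcal J$ or $\mathcal J+k$. Put $W=m\min\{\ell,K\}$, so that $\ell\le W\le L$. Split the range into consecutive blocks $\mathcal I$ of length $W$, the last possibly shorter. Let $\mathcal I^+$ consist of the $5W$ integers starting where $\mathcal I$ starts. For an initial segment $\mathcal I'$ of $\mathcal I$, define
$$b_s=\sum_{t\in\mathcal I'}h_{t+j_0}B_{s-t},\qquad Y_j=\sum_sb_sy_{s+j},\qquad\Phi_j=\sum_sb_sf_{s+j}.$$
By summation by parts, the block contributes $\lesssim\max_{\mathcal I'}\|Y_0\|$. With $X_{\mathcal I}^2=W^{-1}\sum_{t\in\mathcal I^+}\|(\mathcal By)_t\|^2$, inequality (2.3) gives
$$\sum_{0\le j<W}\|Y_j\|^2\lesssim\sigma^2W^2X_{\mathcal I}^2,\qquad\sum_{0\le j<W}\|\Phi_j\|^2\lesssim\sigma^4W^2/\ell. \tag{2.6}$$

Because $\sum b_s=0$, we have the identity
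$$\|Y_{j+1}\|^2-\|Y_j\|^2=\sum_{s>t}b_sb_t\Theta_{s-t}(t+j)-2\langle\Phi_j,Y_j\rangle.$$
Multiply by $1-(j+1)/W$ and sum over $0\le j<W$. This gives
$$\|Y_0\|^2\le\frac1W\sum_j\|Y_j\|^2+2\sum_j\|\Phi_j\|\|Y_j\|+\sum_{i=1}^{4W}\sum_{t\in\mathcal I^+}|S_{i,t}|\,|\Theta_i(t)|, \tag{2.7}$$
where $S_{i,t}=\sum_j(1-\frac{j+1}W)b_{t+i-j}b_{t-j}$.

Each $S_{i,t}$ is a quadratic form in $h$. Its matrix is a product of a diagonal contraction and two restricted convolution matrices. Each of the latter has operator norm at most $3$ and Hilbert–Schmidt norm at most $\sqrt{3W/\ell}$. The expectation of $S_{i,t}$ is $O(\sigma^2W/\ell)$ and vanishes for $i\ge3\ell$. By (2.2),
$$|S_{i,t}|\lesssim\sigma^2\big(\sqrt{W/\ell}+(W/\ell)1_{\{i<3\ell\}}\big).$$
Insert this and (2.6) in (2.7), and apply the Cauchy–Schwarz inequality over the at most $2M/W$ blocks. The square of the contribution of scale $\ell$ to $\Upsilon$ is
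$$\lesssim\sigma^2\Big(\frac{X_\ell^2}W+\frac{\sigma X_\ell}{\sqrt\ell}+\sqrt{W/\ell}\,P\Big)\le\sigma^2\Big(\frac{X^2}L+\frac{\sigma X}{\sqrt K}+\sqrt m\,P\Big).$$
There are $O(\log N)$ scales, so (ii) follows. □

## 3. Main results

We begin with the example.

**Theorem 3.1.** *For almost every sequence (1.2), there are a separable Hilbert space $H$ and an $\alpha^{-2}$-ism mapping $F:H\to H$, with a zero of norm at most $1$, having the following property. If $B=G=0$ and $x_{n_0}=0$, then for every $\epsilon>0$,*
$$\operatorname{res}_n=\rho\|Fx_n\|\ge n^{-\theta-\epsilon}\qquad\text{for all sufficiently large }n.$$

*Proof.* Until Step 6, assume $\nu<5/28$. Fix a rational $\delta$ with $0<\delta<\min\{10^{-3},(1-\theta)/10\}$. Constants may depend on $\delta$. Put
$$D=N^\delta,\quad m=N^{(2-4\nu)/9},\quad q=\lceil\sqrt N\rceil,\quad\ell=\lceil D^2q\rceil,\quad W=\lceil mq\rceil,$$
$$M=\lceil N/D^3\rceil,\qquad\Lambda=\frac N{D^5m},\qquad\Pi=\frac{\Lambda\sigma^2}\ell\asymp\frac{N^{-2\theta}}{D^7}.$$
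Since $N^{1/7}\le m\le N^{2/9}$, we have $\ell=o(\Lambda)$, $\ell=o(W)$ and $W=o(N/D^5)$. We also have
$$m^{9/2}=\sigma^2N^3,\qquad N^{-2}+\sigma^2\sqrt q=O(\Pi/D^4),\qquad\Pi\le N^{-31/18}. \tag{3.1}$$
We construct an approximate orbit which the perturbation drives into an oscillation of size $\sqrt{M\Pi}$ on the time scale $\ell$. The oscillation may violate monotonicity at time differences of order $W$ or more. A slowly drifting extra coordinate will compensate for this.

**Step 1: a Gram matrix.** Let $a_t=h_t$ on $[N,N+3M]$ and $a_t=0$ elsewhere. For $u\in\mathbb Z$, put
$$\psi_u=\frac1\ell\Big(1-\frac{|u|}\ell\Big)_+,\qquad\chi_u=\Big(1-\frac{|u|}W\Big)_+,\qquad\bar\chi_u=2\Big(1-\frac{|u|}{2W}\Big)_+-\chi_u.$$
Thus $0\le\bar\chi\le1$, and $\bar\chi_u=1$ for $|u|\le W$. Let $\Lambda_1=4\Lambda^2/\ell$ and $\mu=D\Lambda_1\sigma^2W\asymp qM\Pi/D$. Define kernels on $\mathbb Z$ by
$$U(s,t)=\sum_u\chi_ua_{s-u}a_{t-u},$$
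$$V(s,t)=\sum_{u\ge1}\big[a_{s-u}(\psi*a)_{t-u}+(\psi*a)_{s-u}a_{t-u}\big],$$
$$\mathcal K(s,t)=\Lambda V(s,t)+\Lambda_1(1-\bar\chi_{s-t})U(s,t)+\mu1_{\{s=t\ge N-W\}}.$$
We claim that, in the order of positive semidefinite kernels,
$$\mathcal K\succeq\Lambda^2(\psi*a)\otimes(\psi*a). \tag{3.2}$$

Let $\Psi$ be convolution with $\psi$, so that $0\preceq\Psi\preceq I$. Let $P_+$ and $P_0$ be the coordinate projections onto $u\ge1$ and $|u|\le\ell$. Then
$$P_+\Psi+\Psi P_+=2P_+\Psi P_++\big[P_+\Psi(I-P_+)+(I-P_+)\Psi P_+\big]\succeq-P_0,$$
because the bracket has norm at most $1$ and is supported in $[-\ell,\ell]^2$. Also $\psi\otimes\psi\preceq P_0/\ell$. Hence
$$\Gamma:=\Lambda(P_+\Psi+\Psi P_+)+\Lambda_1\operatorname{diag}\chi-\Lambda^2\psi\otimes\psi\succeq\Big(-\Lambda+\frac{\Lambda_1}2-\frac{\Lambda^2}\ell\Big)P_0\succeq0.$$
The kernel $\Lambda V+\Lambda_1U-\Lambda^2(\psi*a)\otimes(\psi*a)$ equals $\sum_{u,v}\Gamma_{uv}a_{s-u}a_{t-v}$, so it is positive semidefinite.

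It remains to dominate $\Lambda_1\bar\chi_{s-t}U(s,t)$ by the last term of $\mathcal K$. Summing over intervals, we have
$$\bar\chi_{s-t}=\frac1W\sum_{|\mathcal I|=2W}1_{\mathcal I}(s)1_{\mathcal I}(t)-\frac1W\sum_{|\mathcal I|=W}1_{\mathcal I}(s)1_{\mathcal I}(t).$$
By (2.3), $0\le\langle Ub,b\rangle\lesssim\sigma^2W\|b\|_2^2$ when $b$ is supported in an interval of length $2W$. So the kernel $\Lambda_1\bar\chi_{s-t}U(s,t)$ has norm $\lesssim\mu/D$. It vanishes unless $s,t\ge N-W$. This proves (3.2) for large $N$.

Consequently, a separable Hilbert space contains a unit vector $e$ and vectors $Z_t$ with
$$\langle Z_s,Z_t\rangle=\mathcal K(s,t),\qquad\langle Z_t,e\rangle=\Lambda(\psi*a)_t.$$
In particular, $Z_t=0$ for $t<N-W$.

**Step 2: smoothing.** Let $\phi$ be the convolution square of the uniform probability on $\{0,\dots,q-1\}$. Write $\nabla v_t=v_{t+1}-v_t$. Then $\phi\le1/q$ and $\|\nabla\phi\|_2^2\le2/q^3$. Put $z=\phi*Z$, $\bar a=\phi*a$ and $\xi_t=\langle z_t,e\rangle$. By (2.2),
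$$|\bar a_t|\lesssim\sigma q^{-1/2},\qquad|\xi_t|\lesssim\Lambda\sigma\ell^{-1/2},\qquad|\nabla\xi_t|\lesssim\Lambda\sigma\ell^{-3/2}. \tag{3.3}$$
If $b$ is supported in an interval of length $W$, the middle term of $\mathcal K$ does not contribute to $\|\sum b_sZ_s\|^2$. Moreover,
$$\langle Vb,b\rangle=2\sum_{u\ge1}\Big(\sum_sb_sa_{s-u}\Big)\Big(\sum_s(\psi*b)_sa_{s-u}\Big). \tag{3.4}$$
Thus (2.3) gives $\|\sum b_sZ_s\|^2\lesssim\ell M\Pi\|b\|_2^2$. In particular,
$$\|z_t\|^2\lesssim N\Pi/D,\qquad\|\nabla z_t\|^2\lesssim\Pi/D. \tag{3.5}$$

Now let $N+M\le t\le N+2M$ and $b_s=\phi_{t+4\ell-s}-\phi_{t-s}$. The two parts of $b$ are more than $\ell$ apart, and each has width less than $\ell/2$. So $b_s(\psi*b)_s\ge0$ for all $s$, and $\sum_sb_s(\psi*b)_s\ge1/\ell$. Therefore
$$\mathbb E\langle Vb,b\rangle=2\sum_sb_s(\psi*b)_s\sum_{u\ge1}\mathbb E\,a_{s-u}^2\ge c\sigma^2M/\ell.$$
The matrix of the form (3.4) is a product of a matrix of Hilbert–Schmidt norm $O(\sqrt{M/q})$ and one of bounded operator norm. Since $\sqrt{M/q}\le N^{1/4}$ and $M/\ell\asymp\sqrt N/D^5$, the deviation from the mean is negligible by (2.2). Hence
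$$\|z_{t+4\ell}-z_t\|^2\ge cM\Pi\qquad(N+M\le t\le N+2M). \tag{3.6}$$

**Step 3: approximate monotonicity.** Put $\phi'_t=\phi_{t+1-N+W}$. The definition of $\mathcal K$ gives
$$\langle z_{s+1},z_{t+1}\rangle-\langle z_s,z_t\rangle=\bar a_s\xi_t+\xi_s\bar a_t+\mathcal R(s,t)+\mu\phi'_s\phi'_t, \tag{3.7}$$
where
$$\mathcal R(s,t)=\Lambda_1\sum_{i,j}a_ia_j(1-\bar\chi_{i-j})\sum_u(\chi_{u+1}-\chi_u)\phi_{s-u-i}\phi_{t-u-j}.$$
The inner sum is at most $1/(Wq)$ in absolute value. It vanishes unless $|s-i|\le W+2q$ and $|(i-j)-(s-t)|\le2q$. Thus $\mathcal R(s,t)=0$ for $|s-t|\le W/2$. In general, $\mathcal R(s,t)$ is a quadratic form with zero diagonal and $O(Wq)$ nonzero coefficients. By (2.2) and the identity in (3.1),
$$|\mathcal R(s,t)|\lesssim\frac{\Lambda_1\sigma^2}{\sqrt{Wq}}\asymp\frac{\sigma^2N}{D^{12}m^{5/2}}\asymp\frac{W^2}{D^{12}N^3}. \tag{3.8}$$
Put $g_t^0=\bar a_te-\nabla z_t$. Apply $2\langle d'-d,d\rangle\le\|d'\|^2-\|d\|^2$ with $d=z_s-z_t$ and $d'=z_{s+1}-z_{t+1}$. By (3.7),
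$$\langle g_s^0-g_t^0,z_s-z_t\rangle\ge\mathcal R(s,t)-\mu(\phi_s')^2-\mu(\phi_t')^2. \tag{3.9}$$

**Step 4: the approximate orbit.** Let $\gamma=1/(8N)$, $\pi_{n_0}=0$ and $\pi_{t+1}=(1-\lambda_t)\pi_t+\gamma(1-\pi_t)$. Induction with $\lambda_t\ge7/(4t)$, followed by $\lambda_t\le9/(4t)$, gives
$$0\le\pi_t\le\frac{4\gamma t}{11}\le\frac1{11},\qquad\pi_{t+1}-\pi_t\ge\frac\gamma{11}\qquad(n_0\le t\le2N). \tag{3.10}$$
Let $N_1=N-\lceil N/D^5\rceil$. Let $a'_t=h_t$ on $[N_1,N)$ and $a'_t=0$ elsewhere. Put
$$\eta_t=\sum_{i\ge1}\Big(\sum_{j\ge i}\phi_j\Big)(a+a')_{t-i},\qquad\zeta_t=z_t+\eta_te.$$
Then $\nabla\eta=(a+a')-\phi*(a+a')$ and $|\eta_t|\lesssim\sigma\sqrt q$. Hence $\|\zeta_t\|^2\lesssim N\Pi/D$.

Adjoin a unit vector $e'$ orthogonal to all previous vectors. Put $t_0=\lceil N^{7/10}\rceil$, $p=e'-e$, and
$$v_t=\pi_te'-e+\zeta_t,\qquad g_t=(1-\lambda_t)v_t-v_{t+1}.$$
From now on $t_0\le t\le N+3M$. We have
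$$g_t=-\gamma(1-\pi_t)e'+g_t^0+(2/t+\tilde h_t)e-\lambda_t\zeta_t,$$
where $\tilde h_t=h_t$ for $t<N_1$ and $\tilde h_t=(\phi*a')_t$ for $t\ge N_1$. Note that $\zeta_t=g_t^0=0$ for $t<N_1$. Define
$$\tau_t=\begin{cases}t^{-2},&t<N_1,\\ \Pi/D+D\Pi\,1_{\{t\le N+2q\}}+\mu(\phi_t')^2,&t\ge N_1.\end{cases}$$
Then $\sum_{t\ge N_1}\tau_t=O(M\Pi/D)$. We claim that
$$\|g_t\|^2\lesssim\tau_t,\qquad\langle g_t,v_t-p\rangle\ge0,\qquad-\langle g_s-g_t,v_s-v_t\rangle\lesssim\tau_s+\tau_t. \tag{3.11}$$

For $t<N_1$ we have $\|g_t\|=O(1/t)$. For $t\ge N_1$, (3.1), (3.3) and (3.5) give $\|g_t\|^2\lesssim\Pi/D$. This proves the first claim. The second follows from
$$\langle g_t,v_t-p\rangle=\gamma(1-\pi_t)^2+\langle g_t,\zeta_t\rangle,\qquad|\langle g_t,\zeta_t\rangle|\lesssim\sqrt N\,\Pi\le N^{-11/9}.$$

For the third, let $s>t$. The coordinate $e'$ contributes
$$\mathcal G:=\gamma(\pi_s-\pi_t)^2\ge c(s-t)^2/N^3$$
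to $\langle g_s-g_t,v_s-v_t\rangle$. If $s<N_1$, nothing else contributes. If $s\ge N_1$, then $\tau_s\ge\Pi/D$ and there are four further terms.

(a) The term $\langle g_s^0-g_t^0,z_s-z_t\rangle$ is at least $-o(\mathcal G)-\tau_s-\tau_t$. This follows from (3.8), (3.9) and the vanishing of $\mathcal R$ for $|s-t|\le W/2$.

(b) The term $\langle g_s^0-g_t^0,e\rangle(\eta_s-\eta_t)$ has absolute value $\lesssim\sigma^2+\Pi\sqrt{q/\ell}\lesssim\Pi/D$, by (3.3).

(c) The term $-\langle\lambda_s\zeta_s-\lambda_t\zeta_t,\zeta_s-\zeta_t\rangle$ has absolute value $\lesssim\Pi/D$.

(d) The last term is $(2/s-2/t+\tilde h_s-\tilde h_t)\langle\zeta_s-\zeta_t,e\rangle$. If $t<N/2$, its absolute value is $\lesssim N^{-7/10-13/36}$, which is $o(\mathcal G)$ because $\mathcal G\ge c/N$. If $t\ge N/2$, we split it as follows, with $i,j\in\{s,t\}$.

- The part containing $2/s-2/t$ has absolute value at most $\mathcal G/2+O(\|\zeta_s-\zeta_t\|^2/N)$. The last quantity is $\lesssim\Pi/D$.
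- We have $|\tilde h_i\eta_j|\lesssim\sigma^2\sqrt q\lesssim\Pi/D$.
- If $i\ge N_1$, then $|\tilde h_i\xi_j|\lesssim D\Pi\,1_{\{i\le N+2q\}}\le\tau_i$.
- If $i<N_1$ and $\xi_j\ne0$, then $j>N-\ell$, so $\mathcal G\ge c/(ND^{10})$. Hence $|\tilde h_i\xi_j|\lesssim\Pi\sqrt\ell\le N^{-4/3}$ is $o(\mathcal G)$.

This proves (3.11).

**Step 5: the true orbit.** By (3.11), after multiplying all $\tau_t$ by a common factor $\lesssim1$, we may apply Lemma 2.2 to the triples $(v_t,g_t,\tau_t)$ and $(p,0,0)$. We obtain a $\kappa$-ism mapping $E$ with $Ep=0$.

Let $x_{n_0}=0$ and $x_{t+1}=(1-\lambda_t)x_t-Ex_t$. By (2.1), $\|x_t-p\|\le\|p\|=\sqrt2$. Iterate (2.4) from $t_0$, using $\lambda_t\ge7/(4t)$. For $N\le t\le N+3M$,
$$\|x_t-v_t\|^2\lesssim\Big(\frac{t_0}N\Big)^{7/2}+\sum_{t_0\le j<N_1}j^{-2}\Big(\frac jN\Big)^{7/2}+\frac{M\Pi}D\lesssim\frac1N+\frac{M\Pi}D\lesssim\frac{M\Pi}D.$$
Also $\eta_t^2\lesssim M\Pi/D$. So (3.6) gives $\|x_{t+4\ell}-x_t\|\ge c\sqrt{M\Pi}$ on $[N+M,N+2M]$.

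Since $I-E$ is nonexpansive,
$$\|x_{i+1}-x_t\|\le\|x_i-x_t\|+\|Ex_t\|+\lambda_i\|x_i\|.$$
Summing over $t\le i<t+4\ell$, we obtain
$$\|Ex_t\|\ge\frac{c\sqrt{M\Pi}}\ell-O(1/N)\ge cN^{-\theta-7\delta}\qquad(N+M\le t\le N+2M). \tag{3.12}$$

**Step 6: one example for all times.** If $\nu\ge5/28$, then $\theta=1$. In that case, for any small $\delta>0$, the final bound in (3.12) holds for $Ex=\gamma(x-1)$ on $\mathbb R$, with zero $p=1$, by (3.10). So we may now allow any $\nu\ge0$.

Let $\delta$ run through a sequence of small rationals tending to zero. For each $\delta$, choose large integers $N$, with $O(2^{3\delta j})$ of them in $[2^j,2^{j+1})$, whose intervals $[N+M,N+2M]$ cover all large integers. Then $\sum_NN^{-4\delta}<\infty$. Choose weights $s_{\delta,N}=s_\delta N^{-2\delta}>0$ whose squares have total sum at most $1/2$.

Let $E$ be the direct sum of the mappings $s_{\delta,N}E_{\delta,N}(\,\cdot\,/s_{\delta,N})$. The summands are $\kappa^{-1}$-Lipschitz, and their chosen zeros form a vector of norm at most $1$. So $E$ is defined on the whole Hilbert sum, is $\kappa$-ism, and vanishes at that vector. The iteration acts separately on each summand. By (3.12), $\|Ex_n\|\ge c_\delta n^{-\theta-9\delta}$ for every $\delta$ in the sequence and all large $n$. Take $F=E/\rho$. □

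The next theorem shows that no example has a smaller exponent, even when both resolvents are present.

**Theorem 3.2.** *For almost every sequence (1.2) and every $\epsilon>0$, there is a constant $C_\epsilon$ such that $\operatorname{res}_n\le C_\epsilon n^{-\theta+\epsilon}$ for all $n\ge n_0$ and all normalized problems.*

*Proof.* For $0\le\gamma<\theta$ and $R=N^{-\gamma}$, consider the statement
$$\mathbf H(\gamma):\qquad\|w_N\|\lesssim R,\qquad\frac1N\sum_{N\le t<2N}|\Theta_k(t)|\lesssim R^2+k^2N^{-3}\quad(k\ge1).$$
It concerns all large $N$, so it gives the same bounds on $[N/4,20N]$. Statement $\mathbf H(0)$ holds by boundedness.

Put $\gamma_*=3/4$ if $\gamma<13/18$ (the first case), and $\gamma_*=\theta$ otherwise (the second case). We prove
$$\mathbf H(\gamma)\ \Longrightarrow\ \mathbf H\big((3\gamma+\gamma_*)/4\big). \tag{3.13}$$
Starting from $0$, the resulting exponents pass $13/18$ after finitely many steps and then tend to $\theta$. By Lemma 2.3, this proves the theorem.

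Assume $\mathbf H(\gamma)$ and put $R_*=N^{-\gamma_*}$, so that $1/N\le R_*\le R$. In the second case, put $m_0=(\sigma^2N^3)^{2/9}\le N^{2/9}$ and $\Gamma=\sqrt N/m_0$. Then
$$\Gamma\ge N^{5/18},\qquad R_*^2=\sigma^2\Gamma,\qquad m_0^{5/2}N^{-2}=\Gamma R_*^2,\qquad m_0\sqrt N\,R\le1. \tag{3.14}$$
In particular, $\sigma^3N^{1/4}\le R_*^3$. Whenever we use Lemma 2.4, we round $K$ and $m$ down to powers of $2$.

**Step 1: long intervals.** We claim that, for all intervals $\mathcal J\subset[N,2N)$ and all $k$,
$$\frac1N\Big|\sum_{t\in\mathcal J}\iota_k(t)\Big|\lesssim RR_*+k^2N^{-3}. \tag{3.15}$$
For $k>N$, this follows from $|\iota_k(t)|=O(1/N)$. For $k\le N$, use Lemma 2.4 with $M=N$, $K=\sqrt N$ and $X=\sqrt N R_1$, where $R_1^2=R^2+k^2N^{-3}$. This $X$ is admissible by $\mathbf H(\gamma)$ and (2.5).

In the first case, part (i) gives $\Upsilon\lesssim R_*R_1$. In the second, use part (ii) with $m=m_0$ and $P=R^2+m_0^2N^{-2}$. By (3.14),
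$$\Upsilon^2\lesssim R_*^2R_1^2+R_*^3R_1+R_*^2R^2+R_*^4\lesssim R_*^2R_1^2.$$
Since $R_*R_1\le2RR_*+k^2N^{-3}$, we obtain (3.15).

**Step 2: mean estimates.** Put $\Sigma_t=\Theta_k(t)+\mathcal E_k(t)\ge0$, and sum over $n_0<t<2N$. Summation by parts and (2.5) give
$$\sum t^2\big(\|d_t^k\|^2-\|d_{t+1}^k\|^2\big)\le O(1)+\sum2t\|d_t^k\|^2\le O(1)+\frac23\sum t^2\Sigma_t.$$
Applying (3.15) on dyadic intervals, with summation by parts for the weight $t^2$, we get
$$\frac13\sum t^2\Sigma_t\le O(1)+\sum t^2\mathcal E_k(t)+2\Big|\sum t^2\iota_k(t)\Big|\lesssim N^3RR_*+k^2.$$
Therefore
$$\frac1N\sum_{N\le t<2N}|\Theta_k(t)|\lesssim RR_*+k^2N^{-3}. \tag{3.16}$$
For $K=\lceil\sqrt N\rceil$, write $w_t=d_t^K/K+K^{-1}\sum_{0\le j<K}(w_t-w_{t+j})$. Then (2.5) and (3.16) imply
$$\frac1N\sum_{N\le t<2N}\|w_t\|^2\lesssim RR_*. \tag{3.17}$$

**Step 3: short intervals.** Let $k$ be a power of $2$ with $k^2\le N/100$. We claim that, for every interval $\mathcal J\subset[N/2,3N/2]$ of length at most $k^2$,
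$$k^{-2}\Big|\sum_{t\in\mathcal J}\iota_k(t)\Big|\lesssim RR_*. \tag{3.18}$$
Use Lemma 2.4 with $M=k^2$, $K=k$ and $X=kR$. Part (i) gives the bound $\sigma R\sqrt k$. This suffices in the first case, and also in the second case if $k\le\Gamma$.

Otherwise use part (ii) with $m=k/\Gamma\le m_0$. Its first two terms are $\lesssim R_*^2R^2+R_*^3R$. It remains to find an admissible $P$ with $\sqrt m\,P\lesssim\Gamma R^2$.

If $k\ge\Gamma^{7/5}$, then $\mathbf H(\gamma)$ allows $P=NR^2/k^2+m^2N^{-2}$. By (3.14),
$$\sqrt m\,P\le N\Gamma^{-13/5}R^2+m_0^{5/2}N^{-2}\le2\Gamma R^2.$$

If $k<\Gamma^{7/5}$, note that $4L\le M$, and let $j\le4L$. Use $|\Theta_j|\le\Theta_j+2\mathcal E_j$ and telescope over $\mathcal J^+$. Estimate the sum of $\iota_j$ by applying part (i) to ten intervals, with $K=L$ and $X=LR$. This gives
$$\frac1M\sum_{t\in\mathcal J^+}|\Theta_j(t)|\lesssim\frac{L^2R^2}M+\sigma R\sqrt L+N^{-2}+L^2N^{-3}\lesssim m^2R^2,$$
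since $\sigma\sqrt L\asymp mR_*$. As $m^{5/2}\le\Gamma$, the choice $P=m^2R^2$ works. This proves (3.18).

**Step 4: the last iterate.** Let $q=\lceil\sqrt{R/R_*}\rceil$, and let $k_0$ be the largest power of $2$ with $qk_0^2\le N/100$. Consider a power of two $k\le k_0$, and $a\le b$ in $[N/2,3N/2]$ with $b-a\le2qk^2$. Sum (2.5), and use (3.18) and $d^k=k\mathcal A_kw$:
$$\|(\mathcal A_kw)_b\|^2+\frac c{k^2}\sum_{a\le t<b}\|w_{t+k}-w_t\|^2-\|(\mathcal A_kw)_a\|^2\lesssim qRR_*. \tag{3.19}$$

Start with $t_1=N$. Given $t_k$ with $k<k_0$, apply (3.19) on $[t_k-qk^2,t_k+k]$. Since
$$(\mathcal A_kw-\mathcal A_{2k}w)_t=\frac1{2k}\sum_{0\le i<k}(w_{t+i}-w_{t+i+k}),$$
averaging gives a point $t_{2k}\in[t_k-qk^2,t_k]$ at which this vector has squared norm $\lesssim R^2/q+RR_*$. Applying (3.19) again, on $[t_{2k},t_k]$, we obtain
$$\|(\mathcal A_kw)_{t_k}\|-\|(\mathcal A_{2k}w)_{t_{2k}}\|\lesssim\frac R{\sqrt q}+\sqrt{qRR_*}\lesssim R^{3/4}R_*^{1/4}.$$
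All these points lie in $[0.99N,N]$.

Finally, take $k=k_0$ and $b=t_{k_0}$ in (3.19), and average over $a\in[b-qk_0^2,b]$. This interval has length $\asymp N$, so (3.17) gives $\|(\mathcal A_{k_0}w)_{t_{k_0}}\|^2\lesssim qRR_*$. Adding the $O(\log N)$ inequalities yields $\|w_N\|\lesssim R^{3/4}R_*^{1/4}$. Together with (3.16), this proves (3.13). □

## 4. Applications

For $(\mathbf{GSFP_{FF}})$ with $\|A\|\le\alpha$, the mapping $A^*(I-F_1)A$ is $\alpha^{-2}$-ism [14, Lemma 2.3], so Theorem 3.2 applies. Its exponent is already attained by the split equilibrium problems of [14, Theorem 4.3], in which $F_1$ is the resolvent of a monotone bifunction.

**Theorem 4.1.** *For almost every sequence (1.2), there is a normalized problem $(\mathbf{GSFP_{FF}})$ with $B=G=0$ and $A=\alpha I$ such that*
$$\|Ax_n-F_1Ax_n\|=n^{-\theta+o(1)}.$$
*One may take $F_1=(I+\mathcal M)^{-1}$, the resolvent of the bifunction $\langle\mathcal Mx,y-x\rangle$, with $\mathcal M:H\to H$ monotone and Lipschitz continuous.*

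*Proof.* Apply Theorem 3.1 with $\alpha/\sqrt2$ in place of $\alpha$, and put $F_1y=y-\alpha^{-1}F(y/\alpha)$. Then $A^*(I-F_1)A=F$, and $I-F_1$ is $2$-ism, hence $\frac12$-Lipschitz. Thus $F_1$ is firmly nonexpansive and has a Lipschitz inverse on $H$. It follows that $\mathcal M=F_1^{-1}-I$ is monotone and Lipschitz. Finally, $\|Ax_n-F_1Ax_n\|=\operatorname{res}_n/(\rho\alpha)$, and Theorems 3.1 and 3.2 apply. □

The next result covers, in particular, the regularized Landweber method for a consistent linear equation.

**Theorem 4.2.** *For almost every sequence (1.2), $\operatorname{res}_n=O(\sqrt{\log n}/n)$ uniformly over normalized problems with $C=H$, $B=G=0$ and $F$ affine.*

*Proof.* Write $Ex=E_0(x-p)$ with $E_0$ linear. By (2.1), the initial error contributes $O(n^{-7/4})$ to $x_n-p$. The rest is $b_n(E_0)p$, where
$$b_{n_0}=0,\qquad b_{n+1}(\zeta)=(1-\lambda_n-\zeta)b_n(\zeta)-\lambda_n.$$
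On the disc $|1-2\kappa\zeta|\le1$, we have $|1-\lambda-\zeta|\le(1-\lambda)e^{-c|\zeta|^2}$ for $0\le\lambda\le\rho$. Hence $|b_n|\le1$ there. The numbers $s_n=\zeta b_n(\zeta)+2/n$ satisfy
$$s_{n+1}=(1-2/n-\zeta)s_n-\zeta h_n(1+b_n(\zeta))+O(n^{-2}).$$
Thus $s_n$ is $O(1/n)$ plus a sum of martingale differences. The $j$th difference is $O(|\zeta|n^{-1}e^{-c|\zeta|^2(n-j)})$, and the squares of these bounds sum to $O(n^{-2})$. By Azuma's inequality, $|\zeta b_n(\zeta)|=O(\sqrt{\log n}/n)$ with probability at least $1-n^{-4}$.

Apply this at $8n$ equally spaced boundary points and use the Borel–Cantelli lemma. The polynomial $\zeta b_n(\zeta)$ has degree at most $n$, so Bernstein's derivative inequality extends the bound to the whole disc. Since $\|I-2\kappa E_0\|\le1$, von Neumann's inequality bounds $\|E_0b_n(E_0)\|$ by the supremum over that disc. □

For the classical split feasibility problem, $x\in C$ and $Ax\in Q$ with $Q$ closed and convex, the standard descent argument excludes the behavior in Theorem 3.1 when $\theta<1$.

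**Theorem 4.3.** *Let $J_\rho=T_r=P_C$ and $F=A^*(I-P_Q)A$ with $\|A\|\le\alpha$. For every sequence (1.2) and every normalized problem of this form, $\sum_{n\ge N}\operatorname{res}_n^2=O(1/N)$.*

*Proof.* Here $F$ is the gradient of $\varphi(x)=\frac12\operatorname{dist}(Ax,Q)^2$. Since $\langle Fx,x-p\rangle\ge2\varphi(x)$ and $\|Fx\|^2\le2\alpha^2\varphi(x)$,
$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2-c\varphi(x_n)+O(1/n).$$
So $\varphi(x_j)=O(1/N)$ for some $j\in[N/2,N]$. The projection inequality and the Lipschitz continuity of $F$ give
$$\varphi(x_{n+1})\le\varphi(x_n)-c\|x_{n+1}-x_n\|^2+O(n^{-2}).$$
Sum over $n\ge j$ and use $\operatorname{res}_n\le\|x_{n+1}-x_n\|+2\lambda_n$. □

**Remark 4.4.** (i) In [14], the classical and generalized problems are treated by one convergence theorem. For $\nu<5/28$, Theorems 4.1 and 4.3 show that their worst-case root mean square residuals over $[N,2N]$ differ by a power of $N$. (ii) Our bounds concern the fixed point residual, not the distance to the limit. (iii) We have not determined the factor $n^{o(1)}$.
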